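# The Exact Delay Exponent of Ratio Consensus on Order-Preserving Links, and Termination from an Initiator without Global Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio consensus on a fixed, strongly connected network with delays of at most $\bar\tau$ can be stopped in finite time if the nodes know $\bar\tau$ and a bound on the diameter. This article studies how long that time is, and removes the need to know either quantity.

For every fixed weight matrix $P$ with positive diagonal and every sufficiently small tolerance, the worst-case settling time on order-preserving links is $e^{(\kappa(P)+o(1))\bar\tau}$. The exponent $\kappa(P)>0$ is given by finitely many linear programs. On undirected networks it is at most $\ln(1/\max_i p_{ii})$, whatever their size. If messages can overtake each other, it increases by at most $\frac12\ln(1/\min_i p_{ii})$.

A stopping rule is then given that uses a constant number of registers and no bound on the diameter, size or delays. It requires one initiating node, or several with distinct tags. It certifies its answer and attains the optimal exponent.

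## I. INTRODUCTION

Agents that share a resource often need the average of values that they hold separately. On directed networks the usual tool is ratio consensus, also called push-sum [2], which still converges under bounded time-varying delays [3]. To act on the result, the agents must recognize that it is accurate enough. A designer also needs to know how late that can happen.

Yadav and Salapaka [4] detected approximate agreement by running maximum and minimum consensus beside the averaging iteration. Prakash, Talukdar, Attree, Patel and Salapaka [1] carried this idea to ratio consensus with time-varying delays. Their Theorem 4.3 states that the algorithm stops in finite time when each node knows a delay bound $\bar\tau$ and a bound on the diameter $D$. It does not estimate that time. Related rules for fixed delays [5] and switching topologies [6] also use a bound on the diameter or on the number of nodes $N$.

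Worst-case rates for delayed ratio consensus are usually obtained by following a path through a graph augmented with delay nodes [3], [7], [8]. If $q$ is the smallest positive weight, this gives time bounds of the form $q^{-O(N\bar\tau)}$. Sharp rates are available for random matrix sequences in terms of Lyapunov exponents [9]; see also [10]. I know of no earlier determination of the worst-case dependence on $\bar\tau$.

Termination without global bounds has been obtained with more storage, using lists of identifiers [11], sets of intervals [12] or Hankel matrices [13]. Di Luna and Viglietta [14] recently obtained termination within $2N-1$ rounds in synchronous directed networks with a leader, by exchanging history trees. Such methods can be much faster than ratio consensus. The subject here, as in [1], is the unchanged iteration, monitored by a few extra scalars.

This article strengthens Theorem 4.3 of [1] in two ways.

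1. **Time.** For each fixed $P$ and small tolerance, the exponential growth rate in $\bar\tau$ of the worst-case time is found exactly for order-preserving links. For arbitrary delays it is found up to an additive $\frac12\ln(1/\min_i p_{ii})$, and exactly on directed rings and on undirected bipartite graphs with equal self-weights.
2. **Knowledge.** Given an initiator, no global bound is needed to stop. The rule returns a short interval containing the average and all later ratios. Its detection lag is linear in $1+\bar\tau$, with a factor depending on $P$. Unlike in [1], the nodes need not halt simultaneously.

The rule builds on credit recovery [15], [16], snapshot markers [17], message counting [18] and the suppression of smaller tags [19]. Here the credit circulates with the consensus weights and in general never returns in full. The additional ingredient is a threshold, computed along the way, below which the missing credit cannot conceal an unheard link.

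Section II fixes terminology and Section III describes the iteration by a random particle. Section IV proves the results, Section V evaluates them on the network of [1], and Section VI concludes.

## II. DEFINITIONS

*Definition 1 (Network):* $G=(V,E)$ is a fixed, strongly connected directed graph without self-loops, with $N\ge2$ nodes and diameter $D$. An edge from $j$ to $i$ is written $(i,j)$. The graph is undirected if the reverse of every edge is an edge.

*Definition 2 (Weights):* $P=[p_{ij}]$ is column stochastic with positive diagonal. For $i\ne j$, $p_{ij}>0$ exactly when $(i,j)\in E$. Let $q_j$ be the smallest positive entry of column $j$, and put
$$q=\min_jq_j,\qquad a=\ln\frac1{\max_ip_{ii}},\qquad \bar a=\ln\frac1{\min_ip_{ii}}.$$

*Definition 3 (Delays):* The message sent on $(i,j)$ at instant $t$ arrives at instant $A_{ij}(t)=t+1+\tau_{ij}(t)$, where $\tau_{ij}(t)\in\{0,\dots,\bar\tau\}$. Write $h=1+\bar\tau$. The delays are *ordered* if every $A_{ij}$ is nondecreasing.

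*Definition 4 (Site):* A site is a pair $(i,t)$ of a node and an instant.

Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $P$ and on the tolerance. The following consequence of the Perron–Frobenius theorem [20] is used. If a nonnegative matrix is irreducible, with positive diagonal and spectral radius $\lambda$, then all entries of its $m$th power are at most $C\lambda^m$ and all diagonal entries are at least $c\lambda^m$, for constants $c,C>0$.

## III. AVERAGING USING RATIO CONSENSUS

The iteration of [1], [3] is
$$x_i(t+1)=p_{ii}x_i(t)+\sum_{j:(i,j)\in E}\ \sum_{s:A_{ij}(s)=t+1}p_{ij}x_j(s),\tag{1}$$
together with the same recursion for $y$, where $y_i(0)=1$. Normalize the inputs so that $x(0)\in[0,1]^N$. Write $\bar x$ for their average and $r_i(t)=x_i(t)/y_i(t)$.

The *settling time* $T_\rho$ is the least $T$ such that $|r_i(t)-\bar x|\le\rho$ for all $i$ and all $t\ge T$. Let $T^{\rm all}_\rho(\bar\tau)$ be its supremum over inputs and delays, and $T^{\rm ord}_\rho(\bar\tau)$ its supremum over inputs and ordered delays.

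Consider a particle that moves from $(j,t)$ to $(j,t+1)$ with probability $p_{jj}$, and to $(i,A_{ij}(t))$ with probability $p_{ij}$. Its sequence of nodes is a Markov chain whose law does not depend on the delays. Let $\psi_\xi(\zeta)$ be the probability that it visits site $\zeta$ when started at site $\xi$. Induction on (1) gives
$$x(\zeta)=\sum_jx_j(0)\psi_{(j,0)}(\zeta),\qquad y(\zeta)=\sum_j\psi_{(j,0)}(\zeta).\tag{2}$$
Let $X_T$ be the first site visited at an instant $T$ or later.

*Lemma 3.1:* Let the particle start before instant $T+h$. For every node $i$, some site $(i,t)$ with $T\le t<T+(D+1)h$ is visited with probability at least $q^N/(Nh)$. Moreover, $y_i(t)\ge q^{2Nh}/(Nh)$ for all $i,t$.

*Proof:* The instant of $X_T$ is less than $T+h$. From there the particle follows a shortest path to $i$ with probability at least $q^N$, arriving at one of $(D+1)h\le Nh$ instants. This proves the first claim. For $t\ge Nh$, apply it with $T=t-Nh$ and let the particle then stay at $i$. For $t<Nh$, use $y_i(t)\ge q^t$. ∎

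*Lemma 3.2:* Consider either all delays or all ordered delays. Suppose that for every delay sequence in the class, and any two sites $\xi,\xi'$ with instants in $[0,h)$, some site $\zeta$ with instant at most $Mh$ satisfies
$$\min\{\psi_\xi(\zeta),\psi_{\xi'}(\zeta)\}\ge\varepsilon .$$
Then $T_\rho=O(Mh^2/\varepsilon)$ throughout the class.

*Proof:* The laws of $X_{Mh}$ from $\xi$ and from $\xi'$ both dominate $\varepsilon$ times its law from $\zeta$. Their total variation distance is therefore at most $1-\varepsilon$. The class is invariant under time shifts, so the laws of $X_{nMh}$ from two initial nodes are within $(1-\varepsilon)^n$.

For any site $\zeta$ with instant at least $nMh$, (2) now gives
$$|x(\zeta)-\bar xy(\zeta)|=\Big|\sum_j(x_j(0)-\bar x)\big(\psi_{(j,0)}(\zeta)-\psi_{(1,0)}(\zeta)\big)\Big|\le N(1-\varepsilon)^n.$$
Divide by the lower bound on $y$ in Lemma 3.1 and take $n=O(h/\varepsilon)$. ∎

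## IV. DISTRIBUTED FINITE TIME TERMINATION

The exponent is defined first and is then shown to bound the settling time from both sides. The stopping rule and the main theorem follow.

### A. The Delay Exponent

Varying delays can gather mass into pulses. Two families of pulses can then pass alternately through each node, mixing only through their exponentially small tails. The following definition describes the periodic ways of arranging this.

Give each edge an integer label $k_{ij}\ge0$. Let $k(u,v)$ be the least total label of a path from $u$ to $v$, with $k(u,u)=0$. A *component* is a strongly connected component of the graph on $V$ formed by the edges with label zero.

For a node $w$, restrict $P$ to the component of $w$, keeping only the diagonal and the edges with label zero. Write the spectral radius of this matrix as $e^{-\alpha_w}$. Then $\alpha_w\le\ln(1/p_{ww})$. By strong connectivity, $\alpha_w>0$ unless all labels vanish, in which case $\alpha_w=0$.

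*Definition 5 (Pattern):* A pattern of value $L>0$ consists of labels $k$, a number $\ell>0$ and real numbers $(s_v)_{v\in V}$ such that
$$s_i-s_j+2\ell k_{ij}\le1\qquad\text{for all }(i,j)\in E,\tag{3}$$
$$\alpha_w\big[s_v-s_u+\ell+2\ell k(u,w)+2\ell k(w,v)\big]\ge L\qquad\text{for all }u,w,v\in V.\tag{4}$$
The *delay exponent* $\kappa(P)$ is the supremum of the values of patterns.

In units of $h$, pulse $n$ begins at node $v$ at time $s_v+n\ell$, and edge $(i,j)$ feeds pulse $n$ into pulse $n+2k_{ij}$. Condition (3) keeps the delays admissible. Condition (4) makes it unlikely that mass lingers until the following pulse.

*Lemma 4.1:* Let $d$ be the greatest common divisor of the directed cycle lengths of $G$. Suppose every edge lies on a directed cycle of length at most $g$. Then
$$da/2\le\kappa(P)\le ga/2.$$
Moreover, $\kappa(P)$ is the maximum of finitely many linear programs.

*Proof:* Taking $u=v=w$ in (4) gives $L\le a\ell$, and shows that some label is positive. Summing (3) around a shortest cycle through that edge gives $2\ell\le g$.

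For the lower bound, split $V$ into classes $0,\dots,d-1$ so that each edge advances the class by one modulo $d$. Let $s_v$ be the class of $v$ and $\ell=d/2$. Give label one to the edges entering class $0$, and label zero to the others. The components are single nodes and (3) holds with equality. The bracket in (4) is thus $\ell$ plus the length of a walk, so $L=a\ell$ is feasible.

In particular, patterns with $2\ell<1$ can be ignored. For the others, summing (3) around cycles bounds every label by $N$. For fixed labels, (3) and (4) are linear in $(s,\ell,L)$. ∎

One can always take $g=D+1$, and $g=2$ for undirected graphs. Hence $\kappa=a$ on undirected bipartite graphs, and $\kappa=Na/2$ on a directed ring.

### B. Lower Bound on the Settling Time

*Theorem 4.1:* If $0<\rho<q/(12N)$, then
$$\liminf_{\bar\tau\to\infty}\bar\tau^{-1}\ln T_\rho^{\rm ord}(\bar\tau)\ge\kappa(P).$$

*Proof:* Fix a pattern of value $L$, let $h$ be large, and put $b_v(n)=\lfloor h(s_v+n\ell)\rfloor$ for $n\in\mathbb Z$. Site $(v,t)$ has *number* $n$ if $b_v(n)\le t<b_v(n+1)$, and is a *pulse site* if $t=b_v(n)$. When $(j,t)$ has number $n$, set
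$$A_{ij}(t)=\max\{t+1,\ b_i(n+2k_{ij})\}.$$
These delays are ordered, and $A_{ij}(t)\le t+h$ by (3).

Give a stay the label zero. Each move then raises the number by at least twice its label. Call the move a *slip* if it raises the number by more. A move lasting longer than one instant is not a slip, and it ends at a pulse site.

*Step 1: slips are rare.* Start the particle at a pulse site. Consider its first slip, and the last pulse site $(u,b_u(n))$ that it occupied before making that move. The stretch from this site through the slip consists of $t$ moves of unit duration. If it has total label $S$ and ends at $v$, then
$$t\ge b_v(n+2S+1)-b_u(n).$$
Every node $w$ on the stretch has $S\ge k(u,w)+k(w,v)$, so (4) gives
$$\alpha_w(t+1)\ge Lh.\tag{5}$$

If $t$ exceeds $t_0=\lceil Lh/\min_w\alpha_w\rceil$, keep only the first $t_0$ moves. Then (5) still holds, with $t\le t_0$ now denoting the retained length. The retained label $S'$ and endpoint $v'$ satisfy $b_{v'}(n+2S')-b_u(n)\le t_0$. Hence $S'$ is bounded independently of $h$.

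The retained stretch splits into at most $N(S'+1)$ pieces, each using only zero-label moves inside one component, joined by single moves. A piece of $m$ moves starting at $w$ has probability at most $Ce^{-\alpha_w(m+1)}$. The quantities $m+1$ sum to $t+1$, so by (5) the product of these bounds is $O(e^{-Lh})$.

There are polynomially many choices, in $h$, of the lengths and initial nodes of the pieces. A union bound over the move at which the stretch begins shows that a slip occurs within $T$ moves with probability at most $Th^{C'}e^{-Lh}$, for a constant $C'$. Take $T=\lfloor e^{Lh}/(4h^{C'})\rfloor$.

Fix a node $i$ and put $T_1=b_i(0)+T$. Let $F(\xi)$ be the probability, starting from $\xi$, that $X_{T_1}$ has even number. Parity changes only at slips, so
$$F(i,b_i(0))\ge3/4,\qquad F(i,b_i(1))\le1/4.\tag{6}$$

*Step 2: early settling contradicts (6).* Put $t'=b_i(1)$ and suppose that $T_\rho^{\rm ord}\le T_1-h-t'$. Start (1) at any instant $t\le t'$, with the indicator of one node as input. By (2), every site $\zeta$ with instant at least $T_1-h$ satisfies
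$$|\psi_{(v,t)}(\zeta)-\psi_{(v',t)}(\zeta)|\le2\rho\sum_j\psi_{(j,t)}(\zeta)\qquad\text{for all }v,v'.$$
Decomposing $F$ according to the last site visited before $T_1$ gives
$$|F(v,t)-F(v',t)|\le2\rho\sum_jF(j,t)\le2N\rho.\tag{7}$$
This holds for every delay sequence that is ordered from instant $t$ on.

Let $(v,j)$ be an edge with $t<t'\le A_{vj}(t)$. Advance this one arrival to $t'$. The delays remain ordered from $t$ on. The value $F(v,t)$ is unchanged, whereas $F(j,t)$ changes by $p_{vj}[F(v,t')-F(v,A_{vj}(t))]$. Applying (7) before and after the change gives
$$|F(v,t')-F(v,A_{vj}(t))|\le4N\rho/q.$$

Return to the original delays and start the particle at $(i,b_i(0))$. By the last inequality and (7), every possible $X_{t'}$ satisfies $|F(X_{t'})-F(i,t')|\le6N\rho/q<1/2$. Since $F(i,b_i(0))=\mathbb E F(X_{t'})$, this contradicts (6). Hence $T^{\rm ord}_\rho\ge T-O(h)$. ∎

### C. Upper Bound on the Settling Time

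The next proof shows that any delay sequence that keeps two particles apart must contain an approximate pattern.

*Theorem 4.2:* For every $\rho>0$,
$$T_\rho^{\rm ord}(\bar\tau)\le e^{(\kappa(P)+o(1))\bar\tau},\qquad T_\rho^{\rm all}(\bar\tau)\le e^{(\kappa(P)+\bar a/2+o(1))\bar\tau}.$$

*Proof:* Put $\omega=0$ for ordered delays and $\omega=\bar a/2$ otherwise. Fix $L>\kappa(P)$ and $\delta>0$, and set
$$\varepsilon=e^{-(L+\omega+3\delta)h},\qquad\beta=\lceil\bar a/\delta\rceil,\qquad B=N(\beta+1).$$
Large integers $Y$ and then $W$ will be chosen independently of $h$ and of the delays. Put $M=(|E|B+1)W+1$.

It suffices to verify the hypothesis of Lemma 3.2 for large $h$. Suppose it fails for a red particle and a blue particle, with visit probabilities $\mu$ and $\nu$. Thus $\min(\mu,\nu)<\varepsilon$ at all sites with instants in $[0,Mh]$.

*Step 1: blocks.* Let $Z=N(\beta M+1)$, and for $0\le r\le Z+1$ let $\theta_r=e^{-(L+\delta)h}q^r$. For large $h$, every $\theta_r$ is at least $\varepsilon e^{(\omega+\delta)h}$. At *level* $r$, color a site in $V\times[0,Mh]$ red if $\mu\ge\theta_r$ and blue if $\nu\ge\theta_r$. No site has both colors.

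Suppose $(i,t)$ and $(i,t')$ have different colors and $t<t'$. The earlier particle can stay at $i$, so $\theta_rp_{ii}^{t'-t}<\varepsilon$. Therefore
$$t'-t>(\omega+\delta)h/\bar a.\tag{8}$$
This separation exceeds $h/\beta$, and it exceeds $h/2$ when $\omega=\bar a/2$.

List the colored sites of each node in time order. Call the maximal runs of one color *blocks*, and number them $1,2,\dots$ at each node. By (8) there are at most $Z$ blocks in total. The count at each node is nondecreasing in $r$, so some levels $r$ and $r+1$ have the same counts. Sites colored at level $r$ then have the same block number at both levels. From now on, "colored" refers to this level $r$.

By Lemma 3.1, every node has both colors in any $Nh$ consecutive instants of $[0,Mh]$. Each block therefore spans less than $Nh$.

*Step 2: each edge shifts block numbers by a fixed amount.* If $(j,t)$ is colored and $t\le(M-1)h$, its image $(i,A_{ij}(t))$ has the same color at level $r+1$. Let $\sigma_{ij}(t)$ be the block number of the image minus that of $(j,t)$.

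The images of consecutive colored sites $t<t'$ have nondecreasing block numbers. This is immediate for ordered delays. Otherwise, a decrease would require
$$0<A_{ij}(t)-A_{ij}(t')<h-(t'-t).$$
For different colors this contradicts (8), applied at both nodes. For equal colors, a block of the other color would lie between the images, making them more than $h$ apart, which is again impossible.

When the color changes, the number at $j$ rises by one and the number of the image rises by at least one. Hence $\sigma_{ij}(t)$ is nondecreasing. It is nonnegative, because the first colored site has number one.

Let $Z_v$ be the number of blocks at $v$. At most $\beta+1$ of them begin after $(M-1)h$, so
$$0\le\max_t\sigma_{ij}(t)\le Z_i-Z_j+\beta+1.$$
Thus $Z_v$ drops by at most $\beta+1$ along any edge. A path from $i$ to $j$ gives $Z_i-Z_j\le(N-1)(\beta+1)$, and so $\sigma_{ij}(t)\le B$.

Together the shifts change at most $|E|B$ times. By the choice of $M$, there is an interval $J\subset[0,(M-1)h]$ of $Wh$ instants on which each shift has a constant value $\sigma_{ij}$.

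*Step 3: labels.* Two observations will be used.

(i) A particle visits a site of $V\times[0,Mh]$ that lacks its color with probability at most $N(Mh+1)\theta_0$. Any event of greater probability therefore contains a trajectory that has the particle's color throughout $[0,Mh]$. During $J$, such a trajectory gains $\sigma_{ij}$ in block number on edge $(i,j)$, and nothing on a stay.

(ii) A stretch of such a trajectory with constant block number lasts at most $N(N+1)h$. Indeed, it uses at most $N$ blocks, and each move lasts at most $h$.

For large $W$, these observations rule out $\sigma\equiv0$. Let $\gamma>0$ be the greatest common divisor of the sums of $\sigma$ around directed cycles. It is even, because edges preserve color and the colors of blocks alternate.

Fix a node $o$ and let $\phi(v)$ be the least $\sigma$-sum of a path from $o$ to $v$. Define
$$k_{ij}=(\sigma_{ij}+\phi(j)-\phi(i))/\gamma .$$
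These are nonnegative integers, since any two walks from $o$ to $i$ have sums congruent modulo $\gamma$. They are bounded in terms of $N$ and $B$ alone, and their cycle sums have greatest common divisor one. A zero-label edge inside a component lies on a cycle of $\sigma$-sum zero, so it has $\sigma_{ij}=0$.

Define the *index* of a colored site at $v$ as its block number minus $\phi(v)$. During $J$, edge $(i,j)$ raises the index by $\gamma k_{ij}$.

*Step 4: pulse times.* By Lemma 3.1, the first $Nh$ instants of $J$ contain a red site and a blue site at $o$, each visited by its particle with probability at least $q^N/(Nh)$. Call them the roots. Their indices $n_R,n_B$ differ by an odd number of size at most $N\beta$.

The total labels of closed walks at $o$ form an additive semigroup with greatest common divisor one. Also, each node is reached from $o$ by a path of label zero. So there is $m_0$, depending only on $k$, such that each node is reached by a walk of each total label $m\ge m_0$.

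Call a walk *reduced* if it never repeats a pair (node, accumulated label). Every walk can be reduced by deleting closed subwalks of label zero. A reduced walk of label $m$ has at most $N(m+1)$ edges.

The progressions $n_R+\gamma m$ and $n_B+\gamma m$ interleave, because $\gamma$ is even and $n_R-n_B$ is odd. List their terms from $\max(n_R,n_B)+\gamma m_0$ onward as $\iota_0<\iota_1<\cdots$, so that $\iota_{n+2}=\iota_n+\gamma$. Each $\iota_n$ specifies a color and a label $m\ge m_0$.

For $0\le n\le2Y$, let $b_v(n)$ be the earliest arrival at $v$ from the root of that color, over reduced walks of that label followed without stays. These walks have length bounded independently of $W$ and $h$. Choose $W$ so that they all end at least $(N+2)^2h$ before the end of $J$.

Every site on these walks is visited with probability at least $c/h$, for a constant $c>0$, and so is colored when $h$ is large. Hence $(v,b_v(n))$ has index $\iota_n$, and $b_v(n)$ increases with $n$. Whenever the arguments lie in $[0,2Y]$,
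$$b_i(n+2k_{ij})-b_j(n)\le h,\tag{9}$$
$$b_v\big(n+1+2k(u,w)+2k(w,v)\big)-b_u(n)\ge Lh/\alpha_w.\tag{10}$$

To prove (9), append $(i,j)$ to the walk defining $b_j(n)$. Either the result is reduced, or a prefix has already reached $i$ with the required label.

To prove (10), consider the event that the particle of the given color does the following in turn:

- it visits $(u,b_u(n))$;
- it follows a least-label path to $w$;
- it makes $\lceil Lh/\alpha_w\rceil$ zero-label moves in the component of $w$, ending at $w$;
- it follows a least-label path to $v$.

This event has probability at least $(c'/h)e^{-Lh}$, which exceeds $N(Mh+1)\theta_0$ for large $h$. Take the trajectory supplied by (i). Its block number is constant during the moves in the component, so by (ii) it reaches $v$ before $J$ ends. It arrives with index $\iota_{n+2k(u,w)+2k(w,v)}$, at least $Lh/\alpha_w$ instants after $b_u(n)$. Any site at $v$ with a larger index is later. This gives (10).

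*Step 5: averaging.* Apply (9) along paths, and along closed walks through an edge of positive label. For large $Y$ and $n\le3Y/2$, this gives
$$|b_v(n)-b_u(n)|\le Nh,\qquad0<b_v(n+1)-b_v(n)\le2Nh.$$
Put
$$s_v=\frac1{Yh}\sum_{n=0}^{Y-1}\big(b_v(n)-b_o(n)\big),\qquad\ell=\frac{b_o(Y)-b_o(0)}{Yh}.$$
For bounded $m$, telescoping shows that the average of $(b_v(n+m)-b_u(n))/h$ over $0\le n<Y$ equals $s_v-s_u+m\ell+O(1/Y)$.

Averaging (9) and (10) therefore gives (3) and (4) with errors $O(1/Y)$, whose constants depend only on $P$ and $B$. Here $|s_v|\le N$, $0\le\ell\le2N$, and $k$ belongs to a finite set independent of $Y$.

No point of this compact set satisfies (3) and (4) exactly, because $L>\kappa(P)$. The largest violation thus has a positive minimum on the set. Choosing $Y$ large gives a contradiction.

Lemma 3.2 now applies. Let $L\downarrow\kappa(P)$ and $\delta\downarrow0$. ∎

For arbitrary delays, two direct estimates are sometimes better.

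*Lemma 4.2:* For every $\rho>0$, $T^{\rm all}_\rho=O(h^3e^{(D+1)ah/2})$. If $G$ is undirected, also $T_\rho^{\rm all}=O(h^2e^{\bar ah})$.

*Proof:* Take a node with the largest self-weight. By Lemma 3.1, one particle visits it with probability at least $q^N/(Nh)$ at some instant $t\in[Nh,2Nh)$. The other does so at an instant within $(D+1)h/2+1$ of $t$. Let the earlier particle stay, and apply Lemma 3.2.

If $G$ is undirected, send the particles in opposite directions along a path joining their starting nodes. At each node of the path, subtract the second particle's visit time from the first's. This difference starts below $h$, ends above $-h$, and increases by at most $2h$ per edge. At some node its absolute value is therefore at most $h$. Letting the earlier particle stay there gives Lemma 3.2 with $\varepsilon=q^Ne^{-\bar ah}$. ∎

### D. Termination without Global Bounds

Assume that a nonempty set of nodes, the *initiators*, hold pairwise distinct tags from an ordered set. One designated node suffices. If the initial values are pairwise distinct, they can serve as the tags. Beyond what is needed to run (1), node $i$ knows only the tolerance $\rho$, its smallest weight $q_i$, and its tag if it has one. As in [1], arithmetic is exact.

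Monitoring proceeds in *waves*. The name of a wave is a pair (tag, counter), ordered lexicographically, and the holder of the tag *owns* the wave. Node $i$ stores:

- a name and the instant $t_i$ at which it adopted that name;
- bounds $z_i^-,z_i^+$, a credit $c_i$ and a threshold $f_i$;
- a balance $\Delta_i$, a count of processed messages, and a flag recording whether it has *fired*.

To *reset* at instant $t$, the node clears the flag and sets $t_i=t$, $z_i^\pm=r_i(t)$, $c_i=0$ and $f_i=1$. It also sets $\Delta_i$ to the number of messages it has processed since instant $0$.

To *release*, it puts $c_i$ in the credit field of its outgoing message and keeps $p_{ii}c_i$. Otherwise that field is zero. Every message of (1) also carries the sender's name, bounds and threshold.

**Algorithm 1** (at node $i$)

At instant $0$, reset. An initiator takes the name (its tag, $0$) and sets $c_i=1$. Every other node takes a name below all wave names. At each instant $t\ge0$, once $r_i(t)$ is available, do the following.

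1. If an arriving name exceeds the current one, adopt the largest arriving name and reset.
2. Process each arriving message, say from $j$.
   - If its name is smaller, add one to $\Delta_i$.
   - If its name is equal, add $p_{ij}$ times its credit field to $c_i$, enlarge $[z_i^-,z_i^+]$ to contain its bounds, and replace $f_i$ by the smaller of the two thresholds. If the message is a *marker*, also subtract the value $t_j$ that it carries from $\Delta_i$.

   Then enlarge $[z_i^-,z_i^+]$ to contain $r_i(t)$.
3. If $i$ owns the current wave, has fired, and has $\Delta_i=0$ and $1-c_i<f_i$, the wave *ends*.
   - If $z_i^+-z_i^-\le\rho$, broadcast a stop message containing $[z_i^-,z_i^+]$, output that interval and halt.
   - Otherwise increase the counter in the name, reset, and set $c_i=1$.
4. If $i$ has not fired, and owns the wave or has received one of its markers, then fire: set $f_i=\min(f_i,q_ic_i)$, make the outgoing message a marker carrying $t_i$, and release. If instead $i$ fired earlier in this wave, is not its owner, and has $\Delta_i=0$, release.

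A node that receives a stop message forwards it once, outputs the interval and halts.

*Lemma 4.3:* Suppose an owner $o$ ends a wave at instant $K$ with interval $I$. Then every node has adopted that wave, $\bar x\in I$, and iteration (1), if continued, has $r_i(t)\in I$ for all $i$ and all $t\ge K$. No bound on the delays is needed.

*Proof:* All notation refers to this wave. Call a site *heard* if a chain of stays and messages leads from it to $(o,K)$ through sites holding the wave's name. Then $I$ contains the bounds at every heard site, and $f_o$ is at most the threshold there.

The wave creates one unit of credit, which is afterwards only split, moved or discarded. Since $1-c_o<f_o$, any portion of size at least $f_o$ contributes to the owner's credit at $K$. That contribution travels through heard sites.

The owner's firing site is heard. Suppose the firing site of $j$ is heard. Its marker delivers at least $f_o$ of credit along each outgoing edge, so it arrives at a heard site of each out-neighbor $i$. Node $i$ fires no later than that arrival, so its firing site is heard too. By strong connectivity, all firing sites are heard and all markers have arrived by $K$.

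Fix $i\ne o$. If its last marker arrives after it fires, consider that marker's credit. Otherwise consider the credit that $i$ keeps when firing. Either portion has size at least $f_o$. Part of it must be released at a heard site $(i,u_i)$, strictly after firing and no earlier than the last marker's arrival. At that site $\Delta_i=0$. For the owner, take $u_o=K$.

An in-neighbor $j$ sent $i$ exactly $t_j$ messages with smaller names. Once all markers have arrived, $\Delta_i=0$ therefore means that all those messages have arrived. Every message reaching $i$ from $j$ after $u_i$ was thus sent at or after $t_j$.

Since $(i,u_i)$ is heard, $r_i(t)\in I$ for $t_i\le t\le u_i$. For $t>u_i$, (1) makes $r_i(t)$ a convex combination of $r_i(t-1)$ and ratios $r_j(s)$ with $t_j\le s<t$. Induction on $t$ gives $r_i(t)\in I$ for all $t\ge t_i$.

At instant $K$, every node and every message in transit therefore has its ratio in $I$. Their total $x$-mass is $N\bar x$ and their total $y$-mass is $N$. Hence $\bar x\in I$. ∎

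Let $o$ now be the initiator with the largest tag. Choose $H$ so that, from any node, the particle reaches $o$ within $H$ moves with probability at least $1/2$. Put
$$\Gamma=D+2+H\big(\lceil N\log_2(1/q)\rceil+1\big).$$
This number does not depend on the delays, and the nodes need not know it.

*Lemma 4.4:* Only $o$ can end a wave, and each of its waves lasts at most $\Gamma h$ instants.

*Proof:* Node $o$ never adopts another initiator's name, so the first claim follows from Lemma 4.3.

The current wave of $o$ has the largest name, so none of its credit is discarded. All nodes fire within $Dh$ instants of its start. Within $(D+1)h$ instants, all markers and all messages with smaller names have arrived. From then on every balance is zero, and the credit moves like the particle absorbed at $o$. After a further $(1+nH)h$ instants, at most $2^{-n}$ of it is missing.

Tracing first markers back to $o$ shows that each node fires with credit at least $q^{N-1}$. Thus $f_o\ge q^N$, and $n=\lceil N\log_2(1/q)\rceil+1$ suffices. ∎

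*Theorem 4.3 (Main theorem):* Let $G$ and $P$ satisfy Definitions 1 and 2, let $x(0)\in[0,1]^N$, and let there be at least one initiator, with all tags distinct. Suppose the delays are at most $\bar\tau$. Algorithm 1, which uses none of $D$, $N$ and $\bar\tau$, has the following properties.

1. For every $\rho>0$, all nodes halt with the same interval. It has length at most $\rho$ and contains $\bar x$.
2. In every execution, the first halting instant $K$ satisfies
$$T_\rho\le K\le T_{\rho/2}+2\Gamma(1+\bar\tau),$$
and all nodes halt by $K+D(1+\bar\tau)$.
3. Fix $\rho<q/(12N)$. As $\bar\tau\to\infty$, the worst-case value of $K$ over inputs and ordered delays is
$$e^{(\kappa(P)+o(1))\bar\tau}.$$
No rule that waits for the ratios to settle within $\rho$ has a smaller exponent, whatever the nodes know.
4. For the same $\rho$ and arbitrary delays, the worst-case value of $K$ lies between $e^{(\kappa(P)-o(1))\bar\tau}$ and $e^{(\kappa(P)+\bar a/2+o(1))\bar\tau}$. Its exponent is exactly $\kappa(P)$ on directed rings, and on undirected bipartite graphs with equal self-weights.

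*Proof:* The settling times are finite by Lemma 4.2. By Lemma 4.4, unless the algorithm has already stopped, a wave of $o$ begins between $T_{\rho/2}$ and $T_{\rho/2}+\Gamma h$. It records only ratios within $\rho/2$ of $\bar x$, so it ends with a stop message. That message reaches every node within $Dh$ instants. Lemma 4.3 gives part 1 and the inequality $T_\rho\le K$.

Parts 3 and 4 follow from part 2 and Theorems 4.1 and 4.2. In the two special cases, the exponents in Lemma 4.2 equal the value of $\kappa(P)$ given by Lemma 4.1. ∎

*Remark 1:* Theorems 4.1 and 4.2 concern iteration (1) alone and need no initiator. The upper bounds therefore also apply to the rule of [1], which stops within $O(Dh)$ instants after $T_{\rho/3}$. The factor $\Gamma$ can be much larger than $D$.

*Remark 2:* Without global bounds, some asymmetry is necessary, by a standard argument in the style of [21]. A deterministic rule for identical nodes that halts on a small ring with all inputs zero behaves identically deep inside a long arc of zeros in a larger ring. The average of that ring can be close to one.

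## V. AN EXAMPLE

The network simulated in [1] is the undirected pentagon $1,2,3,6,4$, with node $5$ attached to node $1$. Each node divides its mass equally among itself and its neighbors. Thus $q=1/4$, $a=\ln2$ and $\bar a=\ln4$. For this network,
$$\kappa(P)=\tfrac56\ln2.$$

For the lower bound, take $\ell=5/6$ and
$$(s_1,s_2,s_3,s_6,s_4,s_5)=\big(0,\tfrac23,\tfrac43,\tfrac13,1,\tfrac23\big).$$
Give an edge label one if $s$ decreases along it, and zero otherwise. The components are single nodes, and the left side of (3) is always $2/3$ or $1$. Hence (4) holds with $L=a\ell$.

For the upper bound, first suppose that each side of the pentagon has a positive label in some direction. One orientation of the pentagon then has total label at least three. Summing (3) around it gives $\ell\le5/6$, so $L\le\frac56\ln2$.

Otherwise some side has both labels zero. Its $2\times2$ submatrix has spectral radius $7/12$ or $2/3$. Since $\ell\le1$ on undirected graphs, $L\le\ln(12/7)<\frac56\ln2$.

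For a small fixed tolerance, the worst-case stopping time on ordered links is therefore $2^{(5/6+o(1))\bar\tau}$. With reordering it is at most $2^{(11/6+o(1))\bar\tau}$. For comparison, $q^{-N\bar\tau}=2^{12\bar\tau}$.

## VI. CONCLUSIONS

For a fixed weight matrix and a small tolerance, the worst-case time of delayed ratio consensus is exponential in the delay bound. On order-preserving links the exponent is exactly $\kappa(P)$. Given an initiator, a constant number of extra registers suffices to stop the iteration with a certified answer and the same exponent, without any global bound. The exact exponent under reordering remains open for general $P$.
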